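# When does depth turn a small shift into a large calibration error?

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen graph neural network (GNN) applies its source parameters in every layer, so a distribution shift enters it many times. I ask whether these errors accumulate. I study belief propagation, the Bayes-optimal message-passing network, on the sparse contextual stochastic block model with $K$ classes. At every sufficiently large fixed degree, its expected calibration error is at most a constant times the size of the shift, uniformly in depth. This holds even where an arbitrarily small shift costs a constant amount of accuracy. When features become weak, a sharp threshold in the number of classes appears. For $K\le5$, the smooth calibration error under covariate shift remains bounded by a constant times the shift. For $K\ge6$, at every average degree above one, arbitrarily little extra feature noise causes a constant error for some source and depth. In the large-degree limit I also find the order of the amplification for $K\ge7$ and for homophily loss, and show that the network can become permanently confident at chance accuracy.

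## 1 Introduction

Bahi [1] describes a linear GNN under shift by a calibration slope $\kappa$: logits $z$ should be read as $\kappa z$. For one aggregation step, in a Gaussian approximation, $\kappa$ is an explicit function of homophily and feature noise. A small shift then has a small effect.

Two things change in a deep nonlinear network. *(i)* Each layer receives messages that are already miscalibrated and adds an error of its own. *(ii)* Deep message passing has phase transitions, at which even accuracy is discontinuous in the data distribution. A layer-by-layer Lipschitz estimate gives only a bound exponential in depth. This raises the question studied here: **can depth amplify an arbitrarily small shift into a calibration failure?**

**Contributions.**

**(C1) A depth-free bound** (Theorem 1). For every $K$, large fixed degree and non-vanishing feature strength, calibration error is $O(\text{shift})$ at all depths. No such bound holds for the loss of accuracy (Corollary 2).

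**(C2) A threshold at six classes** (Theorem 2). Stability under covariate shift extends uniformly to arbitrarily weak features if and only if $K\le5$.

**(C3) Rates and collapse** (Propositions 1 and 2). In the large-degree limit, weak features amplify covariate shift by a power law when $K\ge7$. They amplify homophily loss logarithmically for every $K$.

Section 2 reviews earlier work, Section 3 defines the model, and Section 4 states the results. Section 5 discusses their limits and Section 6 concludes. Appendix A contains all proofs.

## 2 Related work

### 2.1 Calibration and depth of GNNs

Bahi [1] and Tae, Hwang and Lee [2] derive temperatures for one linear layer on the contextual stochastic block model (CSBM). Baranwal [3] studies how depth affects accuracy on the sparse binary CSBM, without shift.

### 2.2 Robustness of belief propagation

Belief propagation (BP) is known to forget noise at the leaves in several regimes [4, 5], and to tolerate some adversarial corruption [6]. For two states and low noise, root reconstruction survives misspecified edge parameters [7]. A recent bound on sensitivity to initialization has a constant that depends on the number of rounds [8, Lemma 4.5]. These results do not bound calibration error by the size of a shift.

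### 2.3 Critical expansions and the Nishimori line

I use the method of Sly [9]: a second-order expansion near the uninformative state, together with a Gaussian approximation. Without shift the second-order coefficient is proportional to $K-4$, and the resulting accuracy jump under side information is known in physics [10].

With mismatched parameters, the Gaussian recursion below is the usual state evolution [11]. Its fixed points solve the replica-symmetric equations of the Potts glass, where the coefficient $K-6$ already occurs [12]. Physicists call the calibrated locus the Nishimori line. Caltagirone, Krzakala and Zdeborová [13] studied its linear stability in compressed sensing, and that viewpoint is the closest to mine.

### 2.4 Summary and positioning

To my knowledge, the depth-free bound, the six-class calibration threshold and the rates are new.

| Work | Depth | Perturbation | Conclusion |
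|---|---|---|---|
| [1, 2] | one layer | homophily; also noise in [1] | temperature formula |
| [4–7] | any | observations or edge parameters | robust reconstruction |
| [13] | any | departure from the Nishimori line | linear stability analysis |
| This paper | any | homophily and noise at every node | calibration bound and threshold at finite degree |

## 3 Problem setup

### 3.1 Contextual stochastic block model

I work on the local limit of the sparse CSBM, a rooted tree in which every node has $\mathrm{Poisson}(d)$ children. The root label $y$ is uniform on $\{1,\dots,K\}$, with $K\ge2$. A child copies its parent's label with probability $\lambda\in(0,1)$ and otherwise draws a uniform label. In terms of edge homophily $h$, this is $\lambda=(Kh-1)/(K-1)$.

Features are $x_i=\mu_{y_i}+\sigma\xi_i$. The $\xi_i$ are independent standard Gaussians, and the $\mu_c$ form a centered regular simplex. The graph strength and feature strength are

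$$\tau=d\lambda^2,\qquad s=\frac{|\mu_c|^2}{(K-1)\sigma^2}>0.$$

The value $\tau=1$ is the Kesten–Stigum threshold.

The **target** replaces $\lambda$ by $\theta\lambda\le1$ and $\sigma^2$ by $(1+\gamma)\sigma^2$, where $\theta\in[0,2]$ and $\gamma\in[0,1]$. These are the homophily and covariate shifts of [1]. Put $\tilde s=(1+\gamma)s$. Expectations are under the target, and $\mathbb E_1$ conditions on $y=1$.

### 3.2 The network and its calibration

Let $\mathrm{sm}$ be softmax and $\Pi$ the projection onto $\mathbf 1^\perp$. Define

$$X(z)=K\,\mathrm{sm}(z)-\mathbf 1,\qquad \psi(X)=\Pi\log(\mathbf 1+\lambda X),\qquad \ell_i=(\langle\mu_c,x_i\rangle/\sigma^2)_{c\le K}.$$

The frozen network is BP with the source parameters:

$$z_i^{(0)}=\ell_i,\qquad z_i^{(L)}=\ell_i+\sum_{j\text{ child of }i}\psi\big(X(z_j^{(L-1)})\big).$$

At the root it outputs $p=\mathrm{sm}(z^{(L)})$. Its expected calibration error is

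$$\mathrm{ECE}_L=\mathbb E\,|\Pr(y=1\mid p)-p_1|=\sup_{|f|\le1}\mathbb E[(1_{y=1}-p_1)f(p)].$$

By symmetry the choice of class is immaterial, and top-label ECE is at most $K\,\mathrm{ECE}_L$. The smooth error $\mathrm{CE}_L\le\mathrm{ECE}_L$, a variant of that in [14], restricts the supremum to $\|f\|_{C^2}\le1$. Here $\|f\|_{C^j}$ is the largest sup norm of a derivative of order at most $j$.

### 3.3 Why belief propagation?

On the source, BP computes the exact posterior given the depth-$L$ neighbourhood. It is therefore optimal and calibrated at every depth, and all its miscalibration on the target comes from the shift.

## 4 Theoretical analysis

Constants $c,C>0$ may depend on $K$ and on quantities declared fixed, but never on depth.

### 4.1 The slope of a deep network

Put $\phi_m=X_1/(K-1)$ and $\phi_q=|X|^2/(K(K-1))$. Let $m_L=\mathbb E_1\phi_m(z^{(L)})$ and $q_L=\mathbb E_1\phi_q(z^{(L)})$. These are the rescaled accuracy and confidence of a label sampled from $p$, and

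$$|q_L-m_L|=\tfrac{K^2}{K-1}\,\big|\mathbb E[(p_1-1_{y=1})p_1]\big|\le 2K\,\mathrm{CE}_L.\tag{1}$$

With $m_{-1}=q_{-1}=\mathrm{CE}_{-1}=0$, define

$$a_L=s+\tau\theta m_{L-1},\quad v_L=\tilde s+\tau q_{L-1},\quad D_L=v_L-a_L,\quad \omega_L=\tau(\mathrm{CE}_{L-1}+|1-\theta|).$$

For a standard Gaussian $\xi\in\mathbb R^K$, let

$$Z(a,v)=\Pi(Ka\,e_1+\sqrt{Kv}\,\xi),\qquad M(a,v)=\mathbb E\phi_m(Z),\qquad Q(a,v)=\mathbb E\phi_q(Z).$$

Given $y=1$, the root's feature logit has the law of $Z(s,\tilde s)$.

**Lemma 1 (Gaussian logits).**

(a) If the logits given $y=c$ are $Z(a,v)$ with $e_c$ in place of $e_1$, the posterior is $\mathrm{sm}(\kappa z)$ with $\kappa=a/v$. Hence $M(v,v)=Q(v,v)=:g(v)$.

(b) $Q-M=(v-a)H$ for a smooth function $H\ge0$.

(c) $H(v,v)<g'(v)$ for every $v>0$.

(d) $\partial_aM>0$, $M(0,v)=0$ and $\partial_aM(0,v)=1-Q(0,v)$. For $|a|\le2v$ and $v\to0$,

$$M=a\big(1+\tfrac{K-2}2a-v+O(v^2)\big),\qquad Q=v+a^2+\tfrac{K-6}2v^2+O(v^3),$$

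$$H=1+\tfrac{K-4}2a+\tfrac{K-6}2v+O(v^2),\qquad vH-Q=a\big(\tfrac{K-4}2v-a\big)+O(v^3).$$

**Lemma 2 (One layer).** Fix $B\ge1$, and let $\tau,s\le B$ and $\lambda\le1/2$. Write $a,v,D,\omega$ for the values at depth $L$.

(a) $|\mathbb E_1\phi(z^{(L)})-\mathbb E\phi(Z(a,v))|\le C\lambda v\|\phi\|_{C^3}$ for every test function $\phi$.

(b) $\mathrm{CE}_L\le C(|D|+\lambda\omega)$.

(c) If $|D|\le v$, then

$$q_L=Q(a,v)+O(\lambda v^2),\qquad q_L-m_L=H(a,v)D+O\big(\lambda v(|D|+\omega)\big).$$

If also $s\ge1/B$, then (a) holds with $\|\phi\|_\infty$, and (b) holds for $\mathrm{ECE}_L$.

**Corollary 1 (Slope recursion).** Let $d\to\infty$ with $\tau,s,\theta,\gamma,L$ fixed. Given $y=1$, the logits converge in law to $Z(a_L,v_L)$, where $(a_0,v_0)=(s,\tilde s)$ and

$$a_{L+1}=s+\tau\theta M(a_L,v_L),\qquad v_{L+1}=\tilde s+\tau Q(a_L,v_L).$$

The calibration slope is $\kappa_L=a_L/v_L$, and $0<\kappa_L\le1$ whenever $\theta\le1$.

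I call this limit $d=\infty$. Lemma 2 holds there with $\lambda=0$.

*Remark (Reading the lemmas).* Near a calibrated fixed point, a layer multiplies a change in signal by $\tau g'$ and a change in miscalibration by $\tau H$. Lemma 1(c) says that the second factor is strictly smaller. In Lemma 2, the errors in (b) and in the second formula of (c) vanish without shift. This permits conclusions at fixed degree with no additive approximation error.

### 4.2 A depth-free bound

**Theorem 1 (Stability of calibration).** For every $K\ge2$ and $B\ge1$ there are $d_0,C$ such that, for $d\ge d_0$, $\tau\le B$ and $1/B\le s\le B$,

$$\sup_{L\ge0}\mathrm{ECE}_L\le C\,(\gamma+|1-\theta|).$$

**Corollary 2 (Accuracy is less stable than calibration).** Let $K\ge5$ and $\theta=1$. There are $\tau<1$ and $c,C,d_0$ with the following property. For all $d\ge d_0$ and $\gamma\in(0,1]$, some source $s$ loses at least $c$ in accuracy at all large depths, while $\sup_L\mathrm{ECE}_L\le C\gamma$.

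*Remark (Operational meaning).* Mean confidence differs from accuracy by at most $K\,\mathrm{ECE}_L$. The frozen network therefore reports its own sudden loss of accuracy, to within $O(\gamma)$, without labels or recalibration.

### 4.3 The threshold at six classes

Theorem 1 excludes weak features, where depth has the most work to do. Whether that restriction is needed depends on $K$.

**Theorem 2 (Six classes).** Let $\theta=1$.

(a) If $K\le5$, then for every $B\ge1$ there are $d_0,C$ such that, for $d\ge d_0$, $\tau\le B$ and $0<s\le B$,

$$\sup_{L\ge0}\mathrm{CE}_L\le C\gamma.$$

(b) If $K\ge6$, fix any $d\in(1,\infty]$ and take $\tau=1$. There are $c,\gamma_0>0$ such that for every $\gamma\in(0,\gamma_0]$, some $s\le1$ and $L$ satisfy

$$\mathrm{ECE}_L\ge\mathrm{CE}_L\ge c.$$

Thus, at every sufficiently large fixed degree,

$$\lim_{\gamma\downarrow0}\ \sup_{\tau,s\le1}\ \sup_L\ \mathrm{CE}_L=0\quad\Longleftrightarrow\quad K\le5.$$

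*Remark (Why six?).* At $\tau=1$, when $\sqrt s\ll v\ll1$, a layer changes the slope by approximately

$$v\,\kappa(1-\kappa)\Big(\kappa-\frac{K-4}2\Big).$$

The calibrated value $\kappa=1$ attracts for $K\le5$ and repels for $K\ge7$. At $K=6$ two roots merge. Under-confidence is then repaired, but over-confidence grows, and over-confidence is what extra noise produces. In particular, five classes suffice for an accuracy jump but not for this instability.

### 4.4 Extensions

Say that the network **collapses** if, at all large depths, its accuracy is at most $1/K+Cs$ and its mean confidence $\mathbb E\max_cp_c$ is at least $1/K+c$. The constants may not depend on $s$ or on the shift.

**Proposition 1 (Covariate shift).** Let $d=\infty$, $K\ge7$ and $\tau=\theta=1$. For all sufficiently small $s,\gamma>0$,

$$\sup_L\mathrm{CE}_L\asymp\min\{1,\gamma s^{-\alpha}\},\qquad \alpha=\frac{K-6}{2(K-4)}.$$

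If $\gamma s^{-\alpha}$ exceeds a sufficiently large constant, the network collapses.

**Proposition 2 (Homophily loss).** Let $d=\infty$, $K\ge2$ and $\gamma=0$, and fix $\tau>1$. For small $s$ and all $\theta\in[1/2,1]$,

$$\sup_L\mathrm{CE}_L\asymp\min\{1,(1-\theta)\log(1/s)\}.$$

If $K\ge5$ and $\tau$ is close enough to $1$, each such $\theta<1$ causes collapse for all sufficiently small $s$.

*Remark.* Collapse does not require an uninformative target. For $K\ge5$, Lemma 1(d) gives $g(v)>v$ near zero. If $\tau\theta^2\ge1$, deep BP with the target parameters therefore beats chance by a constant, however small $s$ is.

## 5 Discussion, limitations, and open problems

### 5.1 Scope of the theory

The graph size tends to infinity before the depth does. The upper bounds need large degree, and their constants come from compactness. Theorem 2(a) is proved for the smooth error only. The instability in Theorem 2(b) is a worst-case statement, exhibited at the Kesten–Stigum threshold. I make no claim about trained networks other than BP.

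### 5.2 Open problems

I do not know whether the upper bounds hold at every degree, or whether small homophily loss can cause collapse for $K\le4$. Unequal class sizes would require a matrix version of Lemma 1(c).

## 6 Conclusion

At large degree, Bayes-optimal message passing does not accumulate miscalibration with depth, provided the features carry a fixed amount of signal. With weak features, the answer for covariate shift depends on the number of classes. Up to five, the error stays of the order of the shift. From six on, an arbitrarily small shift can break calibration.

## Appendix A Assumptions and proofs

The model is that of Section 3. Functions of logits are extended to be invariant under adding multiples of $\mathbf 1$. Subscripts on $M,Q$ denote partial derivatives, and a superscript $+$ denotes the next depth. I repeatedly use the identity

$$X(\psi(X))=\lambda X.\tag{2}$$

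### A.1 Proof of Lemma 1

On Gaussian expectations, $\partial_a$ acts as $K\partial_1$ and $\partial_v$ as $\frac K2\Delta$. All derivatives of softmax are bounded, so $M$ and $Q$ are smooth up to $v=0$.

(a) The likelihood of class $c$ is proportional to $e^{az_c/v}$. For $a=v$ the output is calibrated, so $M=Q$ by (1).

(b) Take

$$H(a,v)=\int_0^1(M_a-Q_a)(v-t(v-a),v)\,dt.\tag{3}$$

By (a), $M-Q=\frac K{K-1}\mathbb E\langle\mathrm{sm}(\kappa Z)-\mathrm{sm}(Z),\mathrm{sm}(Z)\rangle$. For fixed $z$, the derivative of $\langle\mathrm{sm}(\kappa z),\mathrm{sm}(z)\rangle$ in $\kappa$ is the covariance of $z_c$ and $\mathrm{sm}(z)_c$ under $c\sim\mathrm{sm}(\kappa z)$. These are similarly ordered, so the covariance is nonnegative. Hence $H\ge0$.

(c) Let $S_j=\sum_cp_c^j$. Differentiation gives $\partial_1S_2=2p_1(p_1-S_2)=-\Delta p_1$. On $a=v$, therefore,

$$g'-H=M_v+Q_a=\tfrac{K^2}{K-1}\mathbb E[p_y(p_y-S_2)]=\tfrac{K^2}{K-1}\mathbb E[S_3-S_2^2].$$

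The last step uses calibration. The quantity $S_3-S_2^2$ is the variance of $p_c$ under $c\sim p$, which is positive almost surely.

(d) We have $M_a=\frac{K^2}{K-1}\mathbb E_1[p_1(1-p_1)]>0$. At $a=0$, symmetry gives $M=0$, $Q_a=0$ and $M_a=1-Q$. Directly,

$$M(a,0)=\frac{e^{Ka}-1}{e^{Ka}+K-1},\qquad Q(a,0)=M(a,0)^2,\qquad Q_v(0,0)=1.$$

These facts determine every Taylor coefficient of order at most two, except that of $v^2$ in $Q$. The identity $M(v,v)=Q(v,v)$ forces that one to be $\frac{K-2}2-2=\frac{K-6}2$. The expansion of $H$ follows from (3). ∎

### A.2 Proof of Lemma 2 and Corollary 1

Write $m,q$ for $m_{L-1},q_{L-1}$. Let $\nu_c$ be the law of $X(z^{(L-1)})$ given label $c$, with $\nu_c=\delta_0$ if $L=0$. Let $\bar\nu$ be their average. Symmetry gives

$$\int X\,d\bar\nu=0,\qquad\int X\,d\nu_1=Km\,\Pi e_1,\qquad\int XX^\top d\bar\nu=Kq\,\Pi.\tag{4}$$

Given $y=c$, the children's vectors $X$ form a Poisson process with intensity $d\,[\bar\nu+\theta\lambda(\nu_c-\bar\nu)]$.

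**A calibrated reference.** Consider instead the intensity $d\,(1+\lambda X_c)\bar\nu$, with Gaussian feature logits of parameters $(\tilde s,\tilde s)$. The likelihood of $c$ is now proportional to $e^{\ell_c}\prod_j(1+\lambda X_{j,c})$. So the root is exactly calibrated in this reference experiment.

Put $\eta=\theta(\nu_1-\bar\nu)-X_1\bar\nu$. By (4) and symmetry,

$$\int d\eta=\int|X|^2d\eta=0,\qquad\int X\,d\eta=K(\theta m-q)\Pi e_1.$$

The integral of $f$ against $\nu_1-(1+X_1)\bar\nu$ equals $K\,\mathbb E[(1_{y=1}-p_1)f]$ at depth $L-1$. Thus

$$\tau\Big|\int f\,d\eta\Big|\le C\omega\|f\|_{C^2}.\tag{5}$$

For $t\in[0,1]$, let $z_t$ be $Z(\tilde s-ts\gamma,\tilde s)$ plus an independent Poisson sum of $\psi(X)$ with intensity

$$I_t=d\,[(1+\lambda X_1)\bar\nu+t\lambda\eta].$$

Given $y=1$, the reference logit is $z_0$ and the true logit is $z_1$. Write

$$\phi(z+\psi(X))=\phi(z)+\lambda\nabla\phi(z)\cdot X+\lambda^2r_z(X).$$

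Taylor's theorem gives $\|r_z\|_{C^2}\le C\|\phi\|_{C^2}$. Differentiating in the Poisson intensity and the Gaussian mean yields

$$\frac d{dt}\mathbb E\phi(z_t)=-KD\,\mathbb E\partial_1\phi(z_t)+\mathbb ER(z_t),\qquad R(z)=\tau\lambda\int r_z\,d\eta.\tag{6}$$

By (5), $\|R\|_{C^j}\le C\lambda\omega\|\phi\|_{C^{j+2}}$.

**Part (b).** By label symmetry, $\mathbb E[(1_{y=1}-p_1)f(p)]=\mathbb E\phi(z_1)$ for some $\phi$ with $\|\phi\|_{C^2}\le C\|f\|_{C^2}$. Calibration of the reference gives $\mathbb E\phi(z_0)=0$. Integrate (6).

**Part (a).** Put $b_t=\tau(q+t(\theta m-q))$. For $w\in[0,1]$, obtain $z_{t,w}$ from $z_t$ by using the intensity $wI_t$ and adding an independent $Z((1-w)b_t,(1-w)\tau q)$. Then $z_{t,0}\sim Z(v-tD,v)$, and $\partial_w\mathbb E\phi(z_{t,w})=\mathbb ET(z_{t,w})$, where

$$T(z)=\int[\phi(z+\psi)-\phi(z)]\,dI_t-Kb_t\,\partial_1\phi(z)-\tfrac K2\tau q\,\Delta\phi(z).$$

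The bracket equals

$$\lambda\nabla\phi\cdot X+\tfrac{\lambda^2}2\Big(X^\top\nabla^2\phi\,X-\sum_cX_c^2\,\partial_c\phi\Big)+O(\lambda^3|X|^3\|\phi\|_{C^3}).$$

The first term cancels the drift in $T$ exactly. The density of $I_t$ with respect to $\bar\nu$ is $d(1+O(\lambda))$. By (4) and $\sum_c\partial_c\phi=0$, the second term cancels the Laplacian up to $O(\lambda\tau q\|\phi\|_{C^2})$. Since $X$ is bounded and $\tau q\le v$, we get $\|T\|_{C^j}\le C\lambda v\|\phi\|_{C^{j+3}}$. Hence

$$|\mathbb E\phi(z_t)-\mathbb E\phi(Z(v-tD,v))|\le C\lambda v\|\phi\|_{C^3}.\tag{7}$$

At $t=1$ this is (a).

**Part (c).** If $|D|\le v$, the same expansion gives $|\mathbb Ez_{t,w}|+\mathbb E|z_{t,w}|^2\le Cv$. So every $f$ with $f(0)=0$ satisfies

$$|\mathbb Ef(z_{t,w})|\le Cv\|f\|_{C^2}.\tag{8}$$

For $\phi=\phi_q$, (2) and symmetry give $T(0)=0$. Applying (8) to $T$ proves the first formula.

For $\phi=\phi_q-\phi_m$, (2) shows that $r_0$ is a multiple of $|X|^2$. Thus $R(0)=0$, and (8) gives $\mathbb ER(z_t)=O(\lambda v\omega)$. Integrate (6), apply (7) to $\partial_1\phi$, and use (3). This proves the second formula.

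**Bounded test functions.** If $s\ge1/B$, integrate out the centered feature noise first. This replaces a bounded $\phi$ by a function of $C^3$ norm at most $C\|\phi\|_\infty$. The proofs of (a) and (b) then apply to the remaining sum.

**Corollary 1.** Convergence follows from (a) by induction, since $\lambda\to0$. In the limit, $a>0$ and $M\ge0$ at every depth, and $D^+=s\gamma+\tau HD+\tau(1-\theta)M$. So $D\ge0$ when $\theta\le1$. ∎

### A.3 Proof of Theorem 1

Put $U_L=|D_L|+\sqrt\lambda\,\omega_L$. By Lemma 2(b), it suffices to bound $U_L$.

**Lemma 3.** Fix $\tau^\circ,s^\circ\ge0$ and $u>0$. Put $G=s^\circ+\tau^\circ g$, and assume $G(u)>u$. There are $\delta,C>0$ with the following property. Suppose

$$|\tau-\tau^\circ|,\ |s-s^\circ|,\ \lambda\le\delta,\qquad\gamma+|1-\theta|\le\varepsilon\le\delta.$$

If $u\le v_L\le G(u)+\delta$ and $U_L\le\varepsilon$, then $U_j\le C\varepsilon$ for all $j\ge L$.

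*Proof.* The function $G$ is bounded, and it is nondecreasing by Lemma 1(b,c). Let $\bar v=\inf\{v>u:G(v)<v\}$. Then $G(v)\ge v$ on $[u,\bar v]$ and $G(u)\le G(\bar v)=\bar v$.

At a fixed point in this interval, the graph of $G$ lies on or above the diagonal immediately to the left, so $G'\le1$. By Lemma 1(c), $\tau^\circ H(v,v)<1$ there. Hence $G(v)-v$ is bounded away from zero on the compact subset of $[u,\bar v]$ where $\tau^\circ H(v,v)\ge1$. So there are $A,\beta>0$ such that

$$\tau^\circ H(v,v)\,e^{-A(G(v)-v)}<1-2\beta\tag{9}$$

on $[u,\bar v]$. By continuity, (9) holds on $J=[u,\hat v]$ for some $\hat v>\bar v$ with $G(\hat v)<\hat v$. The map $G$ sends $J$ into its interior.

We have $D_{j+1}=s\gamma+\tau(q_j-m_j)+\tau(1-\theta)m_j$. Whenever $|D_j|\le v_j$, Lemma 2(b,c) therefore gives

$$U_{j+1}\le\big(\tau H(a_j,v_j)+C_0\sqrt\lambda\big)U_j+C_0\varepsilon,$$

with $C_0\ge1$. Put $W_j=e^{-Av_j}U_j$. I claim that $v_j\in J$ and $W_j\le C_0\varepsilon/\beta$ for all $j\ge L$.

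This holds at $j=L$ for small $\delta$. If it holds at $j$, then $D_j=O(\delta)$ and $v_{j+1}=G(v_j)+O(\delta)\in J$. For small $\delta$, (9) gives $W_{j+1}\le(1-\beta)W_j+C_0\varepsilon$, which closes the induction. ∎

For $s^\circ>0$, take $u=s^\circ/2$. Lemma 3 applies at $L=0$ with $\varepsilon=C(\gamma+|1-\theta|)$, for small shifts and $(\tau,s)$ near $(\tau^\circ,s^\circ)$. Finitely many such neighbourhoods cover $[0,B]\times[1/B,B]$. The condition on $\lambda\le\sqrt{B/d}$ holds for large $d$. Shifts bounded away from zero are covered by $\mathrm{ECE}_L\le1$. ∎

### A.4 Proof of Corollary 2

We have $g(v)=v+\frac{K-4}2v^2+O(v^3)$. Choose $0<u_1<u_2<1$ and $\tau<1$ with $\tau g(v)>v$ on $[u_1,u_2]$. Then choose $u_0\in(0,u_1)$ with $\tau g(u_0)<u_0$.

Without shift, $D=0$ and $v^+=s+\tau g(v)+O(\lambda)$. Call $s$ *high* if this sequence ever reaches $u_1$. For large $d$, such a sequence eventually stays above $u_2$. The value $s=u_1$ is high. For $s$ below some $s_0>0$ independent of $d$, the sequence stays below $u_0$. Hence some $s\ge s_0$ of the form $u_1(1+\gamma)^{-j}$ is high while $s/(1+\gamma)$ is not.

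Let $\mathrm{acc}(v)=\Pr(\arg\max Z(v,v)=1)$, which is strictly increasing. By Lemma 2(a), the source accuracy is eventually at least $\mathrm{acc}(u_2)-O(\lambda)$. The target has feature strength $s/(1+\gamma)$, so even its Bayes accuracy is at most $\mathrm{acc}(u_1)+O(\lambda)$ at every depth. Theorem 1 gives the calibration bound. ∎

### A.5 Proof of Theorem 2(a)

By compactness and Theorem 1, it suffices to treat small $\gamma,\lambda$ and parameters $(\tau,s)$ near a point $(\tau^\circ,0)$.

Since $K\le5$, Lemma 1(d) gives $v_*>0$ such that $vH\le Q-v^2/4$ whenever $v\le v_*$ and $|D|\le v/10$. Consider the bounds

$$|D|\le\gamma v,\qquad\omega\le C_1\gamma v,\tag{10}$$

which hold at depth $0$. Suppose they hold at a depth with $v\le v_*$. For small $\lambda$, Lemma 2(c) gives

$$|D^+|\le\gamma\big(s+\tau vH+C\tau\lambda(1+C_1)v^2\big)\le\gamma\big(s+\tau Q-C\tau\lambda v^2\big)\le\gamma v^+.$$

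Taking $v_*$ small also ensures $v^+\ge\tau v/2$. By Lemma 2(b), $\omega^+\le C\tau(1+\lambda C_1)\gamma v\le4C\gamma v^+$ once $\lambda C_1\le1$. With $C_1=4C$, (10) thus passes to the next depth.

Put $G=\tau^\circ g$. As a Gaussian integral of a bounded function, $g$ is bounded and real analytic on $(0,\infty)$. So some $u\in(0,v_*]$ has $G(u)\ne u$. While $v\le u$, we have $v^+\le G(u)+o(1)$ as $(\tau,s,\gamma,\lambda)\to(\tau^\circ,0,0,0)$.

If $G(u)<u$, the sequence never leaves $(0,u]$, and (10) holds forever. If $G(u)>u$, then (10) holds up to the first exit, and Lemma 3 applies from there with $\varepsilon=C\gamma$. In both cases $U_L\le C\gamma$ for all $L$. ∎

### A.6 The critical expansion at any degree

**Lemma 4.** Fix $d>1$ and let $\tau=\theta=1$. If $v_0\le\dots\le v_L\le1$ and $|a_j|\le2v_j$ for $j\le L$, then

$$m_L=M(a_L,v_L)+O(v_L^{5/2}),\qquad q_L=Q(a_L,v_L)+O(v_L^{5/2}).$$

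*Proof.* **Sixth moments.** Put $\chi_j=\mathbb E|X(z^{(j)})|^6$ and $\chi_{-1}=0$. Write $z^{(j)}=u_0+\dots+u_N$, where $u_0$ is the feature logit and the other terms are messages. Given $y$ and $N$, they are independent. The map $X$ is Lipschitz and $X(0)=0$. Comparing the sum with its largest term gives

$$\Big|X\Big(\sum_iu_i\Big)\Big|^6\le\sum_i|X(u_i)|^6+C(N+1)^5\sum_{i\ne i'}|u_i|^5|u_{i'}|.$$

Since $\lambda<1$, we have $|\psi(X)|\le C|X|$. Hence $\mathbb E|u_i|\le C\sqrt{v_j}$ and $\mathbb E|u_i|^6\le C(\chi_{j-1}+v_j^3)$. By (2) and $d\lambda^6=d^{-2}$,

$$\chi_j\le d^{-2}\chi_{j-1}+Cv_j^3+C(\chi_{j-1}+v_j^3)^{5/6}v_j^{1/2}\le\tfrac{1+d^{-2}}2\chi_{j-1}+C'v_j^3.$$

The last step is Young's inequality. As $v_j$ is nondecreasing, $\chi_j\le Cv_j^3$. Thus the messages and $z^{(j)}$ have $i$-th absolute moments $O(v_j^{i/2})$ for $i\le6$.

**Cumulants.** Let $\phi_n=X_1^2-|X|^2/K$ and $n_j=\mathbb E_1\phi_n(z^{(j)})$, with $n_{-1}=0$. Abbreviate $a_j,v_j$ to $a,v$, and note that $|n_{j-1}|\le Cv$.

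For a child's vector $X$, symmetry among classes $2,\dots,K$ gives

$$\mathbb E_1X=\lambda Km_{j-1}\Pi e_1,\qquad\mathbb E_1XX^\top=Kq_{j-1}\Pi+O(|n_{j-1}|).$$

The $i$-th cumulant tensor of the Poisson sum is $d\,\mathbb E_1\psi^{\otimes i}$. Expanding the logarithm in $\psi$, the first three cumulants of $z^{(j)}$ are

$$\Gamma_1=Ka\,\Pi e_1+O(|n_{j-1}|+v^{3/2}),\quad\Gamma_2=Kv\,\Pi+O(|n_{j-1}|+v^{3/2}),\quad\Gamma_3=O(v^{3/2}).$$

For $\phi\in\{\phi_m,\phi_q,\phi_n\}$, put $\mathcal L_\phi(a,v)=Ka\,\partial_1\phi(0)+\frac K2v\,\Delta\phi(0)$. Expand $\phi$ to degree four and express moments through cumulants. The terms linear in the Poisson cumulants sum to $d$ times the mean of the Taylor polynomial at $\psi$. Therefore

$$\mathbb E_1\phi(z^{(j)})=\mathcal L_\phi(s,\tilde s)+d\,\mathbb E_1\phi(\psi)+P_\phi(\Gamma_1,\Gamma_2,\Gamma_3)+O(v^{5/2}),$$

$$\mathbb E\phi(Z(a,v))=\mathcal L_\phi(a,v)+P_\phi(Ka\Pi e_1,Kv\Pi,0)+O(v^{5/2}).$$

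Here $P_\phi$ is a polynomial whose monomials all have degree at least two.

For $\phi_n$, we have $\mathcal L_\phi=0$ and $d\,\mathbb E_1\phi_n(\psi)=d\lambda^3n_{j-1}=\lambda n_{j-1}$. So $|n_j|\le\lambda|n_{j-1}|+Cv_j^2$, which gives $n_j=O(v_j^2)$. The two values of $P_\phi$ consequently differ by $O(v^{5/2})$.

For $\phi_m$ and $\phi_q$, the function $\mathcal L_\phi(a,v)$ equals $a$ and $v$ respectively. By (2), $d\,\mathbb E_1\phi(\psi)$ equals $m_{j-1}$ and $q_{j-1}$ respectively. So the remaining terms agree exactly. ∎

### A.7 Proof of Theorem 2(b)

Put $k=D/v$, so that $k_0=\gamma/(1+\gamma)$. Let $v_*$ be a small constant and $s\in(0,v_*]$. Stop at the first depth $L^*$ with $v\ge v_*$ or $|k|\ge1/4$. Exactly,

$$v^+(k^+-k)=\tilde s(k_0-k)+(q-m)-kq.$$

By induction with Lemmas 1(d) and 4, or Corollary 1 if $d=\infty$, every depth before $L^*$ satisfies

$$\tilde s+v^2/2\le v^+-v\le\tilde s+Kv^2,\tag{11}$$

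$$v^+(k^+-k)=\tilde s(k_0-k)+v^2F(k)+O(v^{5/2}),\qquad F(k)=k(1-k)\big(k+\tfrac{K-6}2\big).\tag{12}$$

In particular $L^*<\infty$.

**Step 1: if $|k|$ reaches $3/16$ by depth $L^*$, then $|k_{L^*}|\ge3/16$.** The function $F$ has no zero in the two bands $1/8\le|k|\le1/4$. Let $1/A$ be the minimum of $|F|$ on them.

By (11), $v_L\ge(L+1)\tilde s$. So the sum of $v$ over the depths with $v^2<A\tilde s$ is at most $A$. By (12),

$$\max(|k^+|,k_0)\le(1+Cv)\max(|k|,k_0)+Cv^{3/2}.$$

Up to the first depth with $v^2\ge A\tilde s$, or up to $L^*$ if that is earlier, this gives $|k|\le e^{CA}(\gamma+CA\sqrt{v_*})$. Choose $v_*$ and $\gamma_0\le1/32$ so that this is below $1/8$.

At depths with $v^2\ge A\tilde s$, (12) gives $|k^+-k|\le Cv_*<1/32$. Within a band, the term $v^2F(k)$ dominates the other two if $v_*$ is small. So motion within each band has a fixed direction. To reach $|k|\ge3/16$, the sequence must take an outward step from within a band. It then continues outward until it stops.

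Call $s$ *early* if $v_{L^*}<v_*/2$, and *safe* if $|k_{L^*}|<3/16$. These cases are disjoint. By Step 1, a safe sequence has $|k|<3/16$ until $v$ reaches $v_*$. The value $s=v_*$ is safe.

**Step 2: for fixed $\gamma>0$, small $s$ is not safe.** Suppose it is. As $K\ge6$, the number $F_\gamma=\frac12\min_{[k_0,1/4]}F$ is positive. Choose $v_\gamma<v_*$ so that the error in (12) is at most $F_\gamma v^2$ for $v\le v_\gamma$. In that range, induction gives $k\ge k_0$ and

$$v^+(k^+-k)\ge\tilde s(k_0-k)+F_\gamma v^2.$$

If also $v^2\ge\tilde s/F_\gamma$, this and (11) give $k^+-k\ge c_\gamma\log(v^+/v)$, with $c_\gamma>0$ independent of $s$. The first such $v$ is $O_\gamma(\sqrt s)$. Summing until $v$ passes $v_\gamma$ shows that the increase in $k$ is unbounded as $s\to0$. This contradicts safety.

**Step 3: some $s$ is neither early nor safe.** At each fixed depth, $v$ and $k$ are continuous in $s$ by dominated convergence.

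If $s$ is early and stops at $L$, nearby values have $v_j<v_*/2$ for $j\le L$ and $|k_L|>3/16$. They are not safe.

If $s$ is safe and stops at $L$, nearby values have $|k_j|<3/16$ for $j\le L$ and $v_L>v_*/2$. Since $v$ increases until stopping, they are not early.

If the two cases covered $(0,v_*]$, they would split it into two nonempty open sets, which is impossible. Hence some $s$ has $|D_{L^*}|\ge3v_*/32$. Since $s\gamma\le v_*/32$, we have $L^*\ge1$ and $|q_{L^*-1}-m_{L^*-1}|\ge v_*/16$. By (1), $\mathrm{CE}_{L^*-1}\ge v_*/(32K)$. This bound does not depend on $\gamma$. ∎

### A.8 A criterion for collapse

**Lemma 5.** Let $d=\infty$ and $\theta\le1$. Fix $\tau,u>0$ with $\tau-1\le u<\tau Q(0,u)$. There is $\delta>0$ such that the network collapses if $\tilde s\le\delta^2$ and, at some depth, $a\le\delta$ and $v\ge u$.

*Proof.* The covariance argument in A.1 shows that $|\mathrm{sm}(tz)|^2$ is nondecreasing in $t\ge0$. So $Q(0,\cdot)$ is nondecreasing. For $v\ge u$, it follows that $\tau Q(0,v)>u$ and $\tau M_a(0,v)=\tau-\tau Q(0,v)<1$.

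By compactness, some $\delta\in(0,1)$ satisfies $\tau Q\ge u$ and $\tau M\le(1-\delta)a$ on $[0,\delta]\times[u,\tau+1]$. This rectangle is invariant, and $\limsup a_L\le s/\delta$. The accuracy is $1/K+O(a/\sqrt v)$. The mean confidence is at least $\mathbb E|p|^2=(1+(K-1)Q)/K$, where $Q\ge u/\tau$. ∎

In the next two proofs, $0<a\le v$. By Lemma 2(b) and (1), $\mathrm{CE}_L\le CD_L$ always, and $\mathrm{CE}_L\ge cD_L$ when $v_L$ is small.

### A.9 Proof of Proposition 1

Use the stopping rule of A.7. For $d=\infty$ we have $(Q-M)-kQ=k(vH-Q)$, so the error in (12) is $O(kv^3)$. Hence $k\ge k_0$ and $k^+\le(1+Cv)k$ before stopping. The sum of $v$ over depths with $v^2<\tilde s$ is at most $1$. So the first depth with $v^2\ge\tilde s$ has $v\asymp\sqrt s$ and $k\asymp\gamma$.

From then until $L^*$, with $\zeta=kv+v^2+\tilde s/v$,

$$\log\frac{k^+}k=\tfrac{K-6}2v+O(\zeta),\qquad\log\frac{v^+}v=\tfrac{K-4}2v+O(\zeta).$$

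By (11), $\sum v^2=O(1)$ and $\sum\tilde s/v\le2\tilde s\sum(v^+-v)/v^3=O(1)$. Also $k^+-k\ge kv/4-\tilde s/v$, so $\sum kv=O(1)$. Thus $\sum\zeta=O(1)$, and up to $L^*$,

$$k\asymp\gamma\,(v^2/s)^\alpha.\tag{13}$$

**Case $v_{L^*}\ge v_*$.** Then $D_{L^*}\asymp\gamma s^{-\alpha}$, and earlier values are $O(D_{L^*})$. This proves the lower bound. If $\gamma s^{-\alpha}$ is small, Lemma 3 with $(\tau^\circ,s^\circ,u)=(1,0,v_*)$ bounds all later depths. Otherwise the upper bound is trivial.

**Case $v_{L^*}<v_*$.** Then $k_{L^*}\ge1/4$, so (13) gives $v_{L^*}^2\asymp s\gamma^{-1/\alpha}$ and $\gamma s^{-\alpha}\ge c$. Continue until $v\ge v_*$.

In this range, Lemma 1(d) gives $v^2/3\le v^+-v\le Cv^2$. It also gives $H-M/a=\frac{K-4}2v-a+O(v^2)$, so $M/(aH)\le1-v/4$. The ratio $t=a/D$ starts at most $3$. While $t\le3$,

$$t^+\le\frac{s+M}{HD}\le(1-v/4)\,t+\frac{8s}v\le(1-v/4)\,t+C\gamma^{1/\alpha}v.$$

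For small $\gamma$, the bound $t\le3$ persists. At exit, $D\ge v_*/4$, which proves the lower bound.

Finally, $\sum v\ge c\log(v_*/v_{L^*})$ over this last range. So at exit

$$t\le C\gamma^{1/\alpha}+3(v_{L^*}/v_*)^c.$$

If $\gamma s^{-\alpha}$ is large, we are in the second case and $v_{L^*}$ is small. Then $a$ is small at exit, and Lemma 5 applies with $u=v_*$. ∎

### A.10 Proof of Proposition 2

Choose a small $u>0$ and $\tau_1>1$ such that $\tau Q\ge\tau_1v$ for $0\le a\le v\le u$. Let $L^*$ be the first depth with $v\ge u$. Before it, $\tau_1v\le v^+\le Cv$. Hence $L^*\asymp\log(1/s)$, $\sum v=O(1)$ and $s/v_L\le\tau_1^{-L}$.

With $k=D/v$ we have $k_0=0$ and

$$k^+=\Big(1-\frac s{v^+}\Big)\Big(1-\theta+\theta k\,\frac{vH}Q\Big),\qquad\frac{vH}Q=1+O(v).$$

Products of the factors $1-s/v^+$ and $vH/Q$ are bounded above and below by positive constants. So $k_L\asymp1-\theta^L$ for $L\le L^*$, and

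$$D_{L^*}\asymp\min\{1,(1-\theta)\log(1/s)\}.$$

This proves the lower bound, and the upper bound up to $L^*$. If the right side is small, Lemma 3 with $(\tau^\circ,s^\circ)=(\tau,0)$ bounds later depths. Otherwise the upper bound is trivial.

For $K\ge5$, Lemma 1(d) gives $Q\ge v-v^2/2-O(v^3)$. So we may take $u=\tau-1$ when this is small. Before $L^*$ we have $\kappa^+\le s/v^+ +\theta\kappa(1+Cv)$. For fixed $\theta<1$, therefore,

$$\kappa_{L^*}\le C\sum_{j\le L^*}\theta^{L^*-j}\tau_1^{-j}\longrightarrow0\qquad(s\to0).$$

Thus $a_{L^*}\to0$, and Lemma 5 applies. ∎
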